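# A Short Proof That Stochastic Roadmap Simulation Converges to the Boltzmann Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Roadmap Simulation (SRS) replaces the motion of a molecule by a random walk on uniformly sampled conformations. Apaydin, Brutlag, Guestrin, Hsu, and Latombe showed that on a symmetric, connected roadmap, the degree-corrected stationary distribution of this walk approximates the Boltzmann distribution. They also gave a formula for the number of nodes required. We give a short, self-contained proof of their theorem. It replaces three applications of Hoeffding's inequality, and the balancing of their errors, by one application of Markov's inequality.

When the Boltzmann factor has finite supremum $M$ and mean $Z$, we show that $3(M/Z)\ln(2/\gamma)/(\epsilon\delta)$ nodes give absolute error $\epsilon$ plus relative error $\delta\le1$ on a given set, with probability at least $1-\gamma$. This implies the original formula, with its constants, whenever the energy varies by at least $k_BT/6$. On almost flat landscapes the printed formula can be false. There we prove it after restoring a constraint that the original proof imposes and later discards.

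## 1. Introduction

A discrete model of molecular motion should reproduce the equilibrium behavior of the molecule. In SRS [ABG+02, ABG+03], the model is a Markov chain on a graph of random conformations, called a *roadmap*. Its main guarantee is Theorem 1 of [ABG+02]: the roadmap's estimate of the probability of a set is close to the Boltzmann probability of that set, once the number of nodes reaches an explicit bound. We use the statement and numbering of this conference version throughout.

The estimate is a ratio of two random sums. The original proof separately controls the number of nodes in the set, their average weight, and the average weight of all nodes. Most of its length goes into carrying the three errors through the ratio and solving the six resulting constraints.

None of these quantities has to be estimated. A ratio $A/B$ with $B>0$ exceeds a threshold $t$ exactly when $A-tB>0$, and here $A-tB$ is a single sum of independent terms. One exponential moment bounds the probability that this sum has the wrong sign. The same computation handles both tails, and the absolute and relative errors enter only through $t$.

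The estimate is an instance of self-normalized importance sampling, and the closest other work comes from that area. Douc et al. [DGMO11] adapt Hoeffding's inequality to ratios. Cardoso et al. [CST+22, Theorem 8] combine sub-Gaussian bounds for the numerator and the denominator. Their sample size is quadratic in the largest weight, whereas the formula of [ABG+02] is linear in the range of the weights. The mean-square bound of Agapiou et al. [APSS17, Theorem 2.1] gives linear dependence, but Chebyshev's inequality then yields $1/\gamma$ in place of $\ln(1/\gamma)$. Block and Shetty [BS26] treat heavy-tailed weights. One could obtain both the linear and the logarithmic dependence by importing Bernstein's inequality. In contrast, our proof needs no variance estimate, no bound on the denominator, and no concentration theorem.

The ingredients are classical. Clearing the denominator of a random ratio goes back to Geary [Gea30] and Fieller [Fie32]. The exponential moment method is that of Chernoff [Che52], and bounding an exponential by its chord is a step in Hoeffding's work [Hoe63]. Our exponent $(\sqrt b-\sqrt a)^2$ is the familiar Chernoff exponent for a difference of two Poisson variables, and Okamoto [Oka59] proved similar square-root bounds for binomial tails.

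Our contribution is to combine these ingredients into a short proof of the SRS theorem, including its explicit bound. We recall the model (Section 2), state the theorem and compare it with the printed version (Section 3), and discuss its scope (Section 4). The complete proof is in Appendix A.

## 2. The roadmap model

### 2.1 Conformations and energy

Let $\mathcal C$ be the conformation space. As in the proof in [ABG+02], its volume measure $\mu$ is normalized so that $\mu(\mathcal C)=1$. A measurable energy function $E:\mathcal C\to\mathbb R$ determines the *Boltzmann factor*, the *partition function*, and the *Boltzmann distribution*:

$$
w(v)=e^{-E(v)/k_BT},\qquad Z=\int_{\mathcal C}w\,d\mu,\qquad \beta(S)=\frac1Z\int_S w\,d\mu .
$$

We assume $Z<\infty$, so that $\beta$ is defined. We write $M=\sup w$ and $R=\sup w-\inf w$.

### 2.2 Nodes and transitions

A roadmap has $N\ge2$ nodes $v_1,\dots,v_N$, drawn independently from $\mu$. Some pairs of nodes are declared neighbors. We assume that the neighbor relation is symmetric and that the graph is connected. Both assumptions are also made in [ABG+02], in its Appendix A and Section 3 respectively. The rule for choosing neighbors is otherwise arbitrary.

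Let $d_i$ be the number of neighbors of $v_i$, and let $w_i=w(v_i)$. The walk moves from $v_i$ to a neighbor $v_j$ with probability

$$
P_{ij}=\frac1{d_i}\min\Big\{1,\frac{w_j}{w_i}\Big\},
$$

and it stays at $v_i$ with the remaining probability.

## 3. Convergence to the Boltzmann distribution

### 3.1 The roadmap estimate

The walk is a finite irreducible Markov chain, so it has a unique stationary distribution $(\pi_i)$ [TK94]. SRS corrects this distribution for the degrees and estimates $\beta(S)$ by

$$
\pi(S)=\frac{\sum_{i:\,v_i\in S}\pi_i/d_i}{\sum_{i}\pi_i/d_i}.
$$

### 3.2 Number of nodes

**Theorem 1.** *In the model of Section 2, let $S\subseteq\mathcal C$ be measurable with $\mu(S)>0$, and let $\epsilon>0$, $\delta>0$, and $0<\gamma<1$.*

*(a) For all sufficiently large $N$, with probability at least $1-\gamma$,*

$$
(1-\delta)\beta(S)-\epsilon\;\le\;\pi(S)\;\le\;(1+\delta)\beta(S)+\epsilon. \tag{1}
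$$

*(b) If $M<\infty$ and $\delta\le1$, it suffices that*

$$
N\ge\frac{3M\ln(2/\gamma)}{Z\epsilon\delta}.
$$

*(c) If $M<\infty$ and $\delta\le1$, it also suffices that $N\ge\max\{N_1,N_2,N_3\}$, where $L=\ln(6/\gamma)$ and*

$$
N_1=\frac{32\,LR}{\mu(S)Z^2\epsilon^2},\qquad
N_2=\frac{LR\,(Z+2)^4}{4Z^2\mu(S)^3\delta^2},\qquad
N_3=\frac{L\,(Z+2)^2}{Z^2\mu(S)^2\delta^2}.
$$

*The term $N_3$ may be omitted if $R\ge M/7$, and in particular if $\sup E-\inf E\ge k_BT/6$.*

*Proof.* See Appendix A.

Part (a) is the first assertion of the original theorem, and part (c) is its explicit bound. Part (b) is the form that comes directly out of our proof. It does not depend on $S$, and it is unchanged when a constant is added to the energy.

### 3.3 Relation to the printed bound

The value printed in [ABG+02] is $\max\{N_1,N_2\}+1$. It is stated under the conditions $\epsilon\le\min\{Z/2,\mu(S)/Z\}$ and $\delta\le Z/(Z+2)$. Part (c) weakens these conditions to $\delta\le1$, but it has the additional term $N_3$ on almost flat landscapes.

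Some additional term is unavoidable. Take $\mathcal C=[0,1]$, $S=[0,1/2]$, and

$$
w(v)=1+s\,(|4v-2|-1),\qquad 0<s<1 .
$$

Then $Z=1$, $\beta(S)=1/2$, and $R=2s$. The values $\epsilon=\delta=1/10$ and $\gamma=1/4$ meet the printed conditions, and for small $s$ the printed formula rounds up to two nodes. With probability $1/2$, both nodes fall in the same half of $\mathcal C$. In that case $\pi(S)\in\{0,1\}$, while (1) requires $0.35\le\pi(S)\le0.65$.

The original proof already requires $N\ge N_3$, through its constraints (15) and (20). It later sets (15) aside as not binding, a step that fails when $R$ is small. Part (c) restores only this requirement.

Large $R$ also needs attention. Lemma 3 of [ABG+02] quotes Hoeffding's inequality with exponent $-n\epsilon^2/R$ for variables of range $R$. The correct exponent is $-2n\epsilon^2/R^2$, which implies the quoted one only for $R\le2$. Part (c) shows that the linear dependence on $R$ in the final formula nevertheless holds for larger $R$.

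## 4. Discussion

The proof has two independent steps. Detailed balance removes the graph from the problem, and clearing the denominator removes the ratio. What remains is the sign of a sum of independent variables in $[-1,1]$. The factor $M/Z$ in part (b) has a simple meaning: it is the expected number of uniform samples that rejection sampling uses to produce one sample from $\beta$.

Like the original result, Theorem 1 concerns equilibrium probabilities. It makes no claim about kinetic quantities such as transmission coefficients, which do depend on the edges. A plain nearest-neighbor graph also need not be symmetric or connected, so an implementation has to ensure these properties. It may add any edges for this purpose, since Lemma 2 below shows that $\pi(S)$ is the same for every symmetric, connected graph on the nodes.

## Appendix

## A. Proof of Theorem 1

We first express the estimate in terms of the nodes alone. The identity is Lemma 2 of [ABG+02], and we prove it by the detailed balance argument of [MRR+53].

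**Lemma 2.** $\displaystyle \pi(S)=\sum_i w_i\mathbf 1_S(v_i)\Big/\sum_i w_i$.

*Proof.* For neighbors $v_i$ and $v_j$, we have $d_iw_iP_{ij}=\min\{w_i,w_j\}=d_jw_jP_{ji}$. The outer two expressions are trivially equal for all other pairs. Summing over $j$ shows that the vector $(d_iw_i)$ is stationary, so $\pi_i/d_i$ is proportional to $w_i$. ∎

By the law of large numbers, the two sums in Lemma 2, each divided by $N$, converge in probability to $Z\beta(S)$ and $Z>0$. This proves part (a).

For the explicit bounds, write

$$
p=\beta(S),\qquad \eta=\delta p+\epsilon,\qquad \rho=Z/M\le1 .
$$

Then (1) says that $|\pi(S)-p|\le\eta$.

**Lemma 3.** *If $M<\infty$ and $\delta\le1$, then*

$$
\Pr\big(|\pi(S)-p|>\eta\big)\le2\exp\big(-N\rho\max\{\eta^2,\ \epsilon\delta/3\}\big).
$$

*Proof.* If $\mu(S)=1$, then $\pi(S)=p=1$ almost surely, so we may assume $0<p<1$. If $|\pi(S)-p|>\eta$, one of the two numbers $t=p\pm\eta$ lies strictly between $p$ and $\pi(S)$. Fix either value of $t$ and call this event $F$. It is empty unless $0<t<1$, which we now assume.

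The function

$$
X(v)=\frac{w(v)}{M}\big(\mathbf 1_S(v)-t\big)
$$

takes values in $[-1,1]$. Under $\mu$, its positive and negative parts have means

$$
a=\mathbb E X^+=\rho\,p(1-t),\qquad b=\mathbb E X^-=\rho\,t(1-p),
$$

so $b-a=\rho(t-p)$. Put $z=\sqrt{b/a}$. Then $\ln z$ has the sign of $t-p$, and by Lemma 2, $\sum_iX(v_i)$ has the sign of $\pi(S)-t$. These signs agree on $F$, so $\prod_i z^{X(v_i)}>1$ on $F$.

By convexity, $y^x\le1+(y-1)x$ for $y>0$ and $0\le x\le1$. Using $y=z$ where $X\ge0$ and $y=1/z$ where $X<0$, we get

$$
\mathbb E\,z^X\le1+(z-1)a+(z^{-1}-1)b=1-(\sqrt b-\sqrt a)^2 .
$$

Markov's inequality and independence now give

$$
\Pr(F)\le(\mathbb E\,z^X)^N\le\exp\big(-N(\sqrt b-\sqrt a)^2\big).
$$

Finally, by the Cauchy–Schwarz inequality,

$$
(\sqrt b-\sqrt a)^2
=\frac{\rho\,\eta^2}{\big(\sqrt{p(1-t)}+\sqrt{t(1-p)}\big)^2}
\ge\frac{\rho\,\eta^2}{(p+t)(2-p-t)} .
$$

The last denominator is at most $1$. It is also at most $4p+2\eta\le3\eta^2/(\epsilon\delta)$, because $4p\epsilon\delta\le(\delta p+\epsilon)^2=\eta^2$ and $\epsilon\delta\le\eta$. Adding the bounds for the two values of $t$ proves the lemma. ∎

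Part (b) is immediate from Lemma 3. For part (c), it remains to compare constants. Let

$$
\theta=\frac{3Z}{\sqrt8\,(Z+2)^2}.
$$

*Case 1: $R\ge\theta M$.* Since $\mu(S)\le1$,

$$
\max\{N_1,N_2\}\ge\sqrt{N_1N_2}=\frac{\sqrt8\,LR\,(Z+2)^2}{\mu(S)^2Z^2\epsilon\delta}\ge\frac{3ML}{Z\epsilon\delta},
$$

so part (b) applies and $N_3$ is not needed. As $(Z+2)^2\ge8Z$, we have $\theta\le3/(8\sqrt8)<1/7$. Hence this case covers $R\ge M/7$. That condition is equivalent to $\sup E-\inf E\ge k_BT\ln(7/6)$, and $\ln(7/6)<1/6$.

*Case 2: $R<\theta M$.* Since $\theta<2/(Z+2)$, we have $w/M\ge1-R/M>Z/(Z+2)$ everywhere. Integrating over $S$ gives $\rho p\ge\mu(S)Z/(Z+2)$. Therefore

$$
\rho\eta^2\ge(\rho p\delta)^2\ge L/N_3 .
$$

For $N\ge N_3$, Lemma 3 bounds the probability that (1) fails by $2e^{-L}<\gamma$. This completes the proof of Theorem 1. ∎
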